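# A Markov inequality for truncated signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how sensitive a linear model on the signature truncated at order $m$ can be, if we only know that its predictions are bounded on paths of bounded length. For real-valued paths, Markov's inequality gives a Lipschitz constant of order $m^2$. We show that in every dimension $d\ge2$, the largest Lipschitz constant for the uniform distance lies between $cm^3$ and $Cm^3\sqrt{\log m}$, with absolute constants. It is of exact order $m^2$ on paths whose length stays away from the bound. The exponent three relies on Euclidean geometry, since it becomes four for the $\ell^1$ length in high dimension. As an application, about $m^2$ sampling points per path are necessary and sufficient for linear interpolation to preserve all bounded models of order $m$.

## 1. Introduction

A polynomial of degree $m$ that is bounded by $1$ on $[-1,1]$ may have exponentially large coefficients, but its slope never exceeds $m^2$. This is A. A. Markov's inequality, which answered a question of Mendeleev about curves fitted to chemical data. Bernstein's inequality improves the bound to $m/\sqrt{1-x^2}$ inside the interval [4]. For a statistician, these results say that a polynomial regression with bounded predictions is automatically stable under small errors in the covariate.

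When the covariate is a path $X:[0,1]\to\mathbb R^d$, the role of polynomials is played by linear forms on the truncated signature. The resulting regression model was proposed by Levin, Lyons and Ni [15] and analysed by Fermanian [6], who assumes that the paths have bounded length, that the responses are bounded, and that the coefficients lie in a fixed ball. The algorithm of [6] begins by replacing each path with the linear interpolation of its samples, which is a small perturbation in the uniform norm. This suggests asking Mendeleev's question for paths. *If the bound on the coefficients is dropped, and only the predictions are bounded, how steep can a signature linear model be?*

We show that the answer is $m^3$, up to a factor $\sqrt{\log m}$ that we have not been able to remove. More precisely, as soon as $d\ge2$, the classical Bernstein–Markov factor is multiplied by $m$, and increasing the dimension further has no effect on the bounds.

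Two lines of work come close to this question. The first bounds the difference between the signatures of uniformly close paths, order by order. Lyons and Xu [17] give dimension-free estimates of this kind, and Bleistein et al. [2] control the discretization error of signature regression under a decay condition on the coefficients. Such bounds must be multiplied by the coefficients, so they are exponential in $m$ already for a Chebyshev polynomial. The second line extends Markov's inequality to normed spaces [11, 19]. It gives the constant $m^2$, but for the total variation distance, in which a path need not be close to its interpolation. Recent rates for truncation and discretization concern diffusion or Gaussian inputs [1, 12, 13], and do not address the class of all bounded models. We know of no earlier subexponential bound for this class in the uniform distance, nor of any lower bound beyond $m^2$.

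Section 2 collects the classical tools, and Section 3 defines the bounded model. The main results are stated in Section 4 and applied to sampled paths in Section 5. Section 6 lists open questions, and all proofs are given in Section 7.

## 2. Mathematical framework

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_q$ is the norm of $L^q([0,1];\mathbb R^d)$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

### 2.1. Classical inequalities

We use three standard facts.

**(F1)** A trigonometric polynomial $T$ of degree $m$ bounded by $1$ satisfies $|T'|\le m$ and $|T(i\tau)|\le e^{m|\tau|}$ for real $\tau$. An algebraic polynomial of degree $m$ bounded by $1$ on $[-1,1]$ is bounded by $\cosh(m\operatorname{arccosh}x)$ on $[-x,x]$ for $x\ge1$ [4].

**(F2)** Let $w=\sum_{\nu\in2\pi\mathbb Z}\hat w_\nu e^{i\nu t}$ be bounded. If only frequencies $|\nu|\le\omega$ occur, then $\|\dot w\|_\infty\le\omega\|w\|_\infty$. If only frequencies $|\nu|\ge\omega$ occur, then the mean-zero primitive of $w$ is bounded by $\pi\|w\|_\infty/(2\omega)$ (Bohr's inequality [3]). Both statements extend to vector-valued $w$ by taking scalar products.

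**(F3)** Let $F$ be analytic in the unit disc, with $|F|\le B$ on $(-1,1)$ and $|F|\le Be^N$ in the disc, where $N\ge1$. Then $|F'(0)|\le CBN$. Indeed, the two-constants theorem in each half-disc gives $|F(s)|\le Be^{CN|s|}$, and Cauchy's formula applies on $|s|=1/(2N)$.

### 2.2. The signature of a path

Paths are continuous, of bounded variation, and start at $0$. Let $\mathcal B_K$ be the set of paths in $\mathbb R^d$ of length at most $K$. The truncated signature is
$$S^m(X)=\sum_{k=0}^m\int_{0<t_1<\dots<t_k<1}dX_{t_1}\otimes\cdots\otimes dX_{t_k}.$$
It belongs to the tensor algebra truncated at order $m$, whose dimension is $s_d(m)=\sum_{k\le m}d^k$. We omit the symbol $\otimes$, set $[A,B]=AB-BA$, and write $S_{s,t}$ for the truncated signature of $X$ on $[s,t]$.

The signature is invariant under reparametrization and multiplicative under concatenation. A segment with increment $e$ has signature $\exp(e)$. The product of two linear forms of orders $m$ and $m'$ on the signature is a linear form of order $m+m'$. We refer to [7] for these facts.

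**Example 1.** Matrix developments are a classical source of functionals of the signature [5, 10]. Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, and let $\Gamma(x)=x^1\sigma_1+x^2\sigma_2+x^3\sigma_3$, with $x^3=0$ if $d=2$. For $\zeta\in\mathbb C$, let $U_\zeta(X)$ be the terminal value of the solution of $dU=\zeta\,U\,\Gamma(dX)$ started at the identity. The coefficient of $\zeta^k$ in $U_\zeta(X)$ is linear in the order-$k$ signature. Since $\Gamma(x)$ is Hermitian with norm at most $|x|$,
$$\|U_\zeta(X)\|\le e^{|\operatorname{Re}\zeta|},\qquad X\in\mathcal B_1.\tag{1}$$
For the helix with velocity $(z\cos2\kappa t,\ z\sin2\kappa t,\ b)$, the matrix $U_te^{-i\kappa t\sigma_3}$ solves an equation with constant coefficients. Therefore
$$U_\zeta(X)\,e^{-i\kappa\sigma_3}=\exp\big(\zeta z\sigma_1+(\zeta b-i\kappa)\sigma_3\big).\tag{2}$$

## 3. The bounded signature linear model

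### 3.1. Presentation of the model

As in [6], let $K_X$ bound the length of the covariates and $K_Y$ the size of the responses. We consider the class
$$\mathcal F_m=\big\{f=\langle\beta,S^m(\cdot)\rangle:\ \beta\in\mathbb R^{s_d(m)},\ |f|\le K_Y\text{ on }\mathcal B_{K_X}\big\}.$$
It contains the ball $\{|\beta|\le K_Ye^{-K_X}\}$, but is much larger. For $K_X=K_Y=1$, the $m$th Chebyshev polynomial of $X^1_1$ belongs to $\mathcal F_m$ and has a coefficient equal to $2^{m-1}m!$.

The bound is imposed on all of $\mathcal B_{K_X}$, not only on the support of the covariate or on time-augmented paths. This does not affect universality. Suppose that a linear form approximates, on some subset of $\mathcal B_{K_X}$, a function bounded by $K_Y$. Composing it with a polynomial approximation of the projection onto $[-K_Y,K_Y]$ gives an approximation in some $\mathcal F_m$.

### 3.2. Measuring the sensitivity

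In Bernstein's inequality, the slope depends on the distance to the boundary. The corresponding quantity here is the unused fraction $\delta$ of the permitted length. We define
$$M_d(m,\delta)=\frac{K_X}{K_Y}\sup\Big\{\frac{|f(X)-f(X')|}{\|X-X'\|_\infty}:\ f\in\mathcal F_m,\ X\ne X'\in\mathcal B_{(1-\delta)K_X}\Big\},\qquad\bar\delta=\max(\delta,m^{-2}).$$
By scaling, $M_d$ does not depend on $K_X$ or $K_Y$. When $d=1$, $f$ is a polynomial in the endpoint, and $M_1(m,\delta)$ is of order $m/\sqrt{\bar\delta}$ for $\delta\le1/2$.

Given $f$ and $X$, define $g_t\in\mathbb R^d$ by $g_t\cdot e=\langle\beta,S_{0,t}\,e\,S_{t,1}\rangle$ for all $e\in\mathbb R^d$. Differentiating the iterated integrals gives, for any path $h$,
$$\frac{d}{ds}f(X+sh)\Big|_{s=0}=\int_0^1g_t\cdot dh_t=g_1\cdot h_1-\int_0^1h_t\cdot dg_t.\tag{3}$$
Near a Lipschitz path, $f$ thus behaves like a classical functional linear model with coefficient function $-\dot g$, plus an endpoint term.

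## 4. Sensitivity bounds

Our main result is the following.

**Theorem 1.** *For all $d\ge2$, $m\ge2$ and $0\le\delta\le1/2$,*
$$c\,\frac{m^2}{\sqrt{\bar\delta}}\ \le\ M_d(m,\delta)\ \le\ C\,\frac{m^2}{\sqrt{\bar\delta}}\sqrt{\log(e/\bar\delta)}.$$
*In particular, $cm^3\le M_d(m,0)\le Cm^3\sqrt{\log m}$. If $d\ge3$ and $K_X\ge8$, the lower bound is achieved by pairs of time-augmented paths, that is, paths with one coordinate equal to $t$.*

We comment on the role of each parameter.

- The bounds involve neither $d$ nor $\beta$, although the model has about $d^m$ coefficients.
- For fixed $\delta>0$, the order is exactly $m^2$. The interior bound of order $m$, valid for ordinary polynomials, therefore fails for signatures.
- A bounded model that separates two paths at distance $\varepsilon K_X$ by a fixed fraction of $K_Y$ must have order at least $\varepsilon^{-1/3}$, up to a logarithm.

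The paths in the lower bound are two helices whose radii, of order $1/m$, differ by about $m^{-3}$ when $\delta=0$. Their lengths differ by about $m^{-2}$, and a bounded model of order $m$ can detect this. The upper bound follows from a stronger estimate on the local coefficient function.

**Proposition 1.** *Let $K_X=K_Y=1$, $m\ge2$, $f\in\mathcal F_m$ and $0\le\delta\le1$. If $X$ has a velocity $u$ with $\|u\|_\infty\le1$ and $\|u\|_2\le1-\delta$, then*
$$\|g\|_\infty+\|\dot g\|_2\le C\,\frac{m^2}{\sqrt{\bar\delta}}\sqrt{\log(e/\bar\delta)}.$$

The proof balances two effects. Up to an error of order $m$, the function $g$ is proportional to the velocity, so it varies quickly when the path turns quickly. But such a path can be shortened by smoothing, and the length saved forces $g$ to be small. The two effects compensate at each frequency, and the logarithm comes from summing over frequencies.

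The next result shows that no argument valid in all normed spaces can give Theorem 1.

**Proposition 2.** *Let $m\ge2$. If lengths and distances are measured with an arbitrary norm on $\mathbb R^d$, then $M_d(m,\delta)\le Cm^2/\bar\delta$. For the $\ell^1$ norm and $d\ge m^2$, one has $cm^4\le M_d(m,0)\le Cm^4$.*

## 5. Computational aspects

We return to the Euclidean norm. Let $X^\pi$ be the linear interpolation of $X$ on a partition $\pi$ of $[0,1]$. We say that $\pi$ has *resolution* $p\in\mathbb N^*$ if it cuts $X$ into pieces of length at most $K_X/p$. An example is the regular grid of step $1/p$ for a $K_X$-Lipschitz path.

Theorem 1 bounds the interpolation error by roughly $m^3/p$. However, interpolation also shortens the path, and this saves a factor $m$.

**Theorem 2.** *Let $d,m\ge2$ and $0\le\delta\le1/2$. If $f\in\mathcal F_m$, $X\in\mathcal B_{(1-\delta)K_X}$ and $\pi$ has resolution $p$, then*
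$$|f(X)-f(X^\pi)|\le CK_Y\,\frac{m^2}{p}\sqrt{\log(e/\bar\delta)}.$$
*Conversely, for every $p$ there are such $f$, $X$ and $\pi$ with $|f(X)-f(X^\pi)|\ge cK_Y\min(1,m^2/p)$.*

Since $X$ and $X^\pi$ have the same samples, the lower bound applies to any method of evaluating $f(X)$ from these samples. The upper bound yields a risk bound that includes the interpolation step and needs no radius for $\beta$.

**Corollary 1.** *Let $m,n\ge2$. Assume that, almost surely, $|Y|\le K_Y$, $X\in\mathcal B_{K_X}$, and the fixed partition $\pi$ has resolution $p$. Assume that $\mathbb E[Y|X]=f^*(X)$ with $f^*\in\mathcal F_m$. Let $\hat f$ be the least squares estimator over $\mathcal F_m$ computed from $n$ independent copies of $(X^\pi,Y)$. Then*
$$\mathbb E\big(\hat f(X)-f^*(X)\big)^2\le CK_Y^2\Big(\frac{s_d(m)\log n}{n}+\frac{m^4\log m}{p^2}\Big).$$

## 6. Conclusion and perspectives

Bounded predictions suffice to make a signature linear model stable, with a constant that is polynomial in the truncation order and independent of the dimension. The exponent is three for arbitrary perturbations and two for interpolation.

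We do not know whether the factor $\sqrt{\log m}$ is necessary. It would also be useful to find the exponents when $f$ is bounded only on time-augmented paths, a case to which the lower bound of Theorem 1 applies but the upper bound does not. Finally, $\mathcal F_m$ is convex but defined by infinitely many constraints, so a practical use of Corollary 1 calls for a tractable relaxation.

## 7. Proofs

By scaling, we take $K_X=K_Y=1$. In the upper bounds of Theorem 1 and Propositions 1 and 2, we may also assume that $\delta\ge m^{-2}$. Indeed, (F1) applied to $x\mapsto f(xX)$ shows that $\tilde f(X)=\frac13f\big(X/(1-m^{-2})\big)$ belongs to $\mathcal F_m$, and $f(X)=3\tilde f\big((1-m^{-2})X\big)$.

### Proof of Proposition 1

Fix $f=\langle\beta,S^m\rangle\in\mathcal F_m$. We work in the complexified truncated tensor algebra, so the tensor series below are finite sums. For times $0\le t_1\le\dots\le t_k\le1$, which are left implicit, define the insertion
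$$I_X(A_1,\dots,A_k)=\langle\beta,\ S_{0,t_1}A_1S_{t_1,t_2}\cdots A_kS_{t_k,1}\rangle.$$
We write $I_u$ when $X$ has velocity $u$.

For $\Lambda>0$, let $\|A\|_\Lambda$ be the infimum of $\sum_j|c_j|\Lambda^{k_j}$ over all representations $A=\sum_jc_j\,e_{j,1}\cdots e_{j,k_j}$, with complex $c_j$ and real unit vectors $e_{j,i}$. This norm is submultiplicative.

The first lemma uses the classical device of inscribing an ellipse in the unit ball, as in [19]. It holds for any norm on $\mathbb R^d$.

**Lemma 1.** *Let $0<\delta\le1$, $X\in\mathcal B_{1-\delta}$ and $\Lambda=9m/\sqrt\delta$. Then $|I_X(A_1,\dots,A_k)|\le\prod_i\|A_i\|_\Lambda$.*

*Proof.* Since insertion times may coincide, it suffices to treat unit vectors $A_i=e_i$. Let
$$Q(z,a)=I_{zX}\big(\exp(a_1e_1),\dots,\exp(a_ke_k)\big).$$
This is a polynomial of total degree at most $m$. For real arguments, it is the value of $f$ on a path of length at most $N(z,a)=(1-\delta)|z|+\sum|a_i|$.

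Let $a$ be complex with $\sum|a_i|\le r$, and write $(1,a)=x+iy$ with $x,y$ real. Then $N(x)\le1-\delta+r$ and $N(y)\le r$. Put $\zeta=1-\delta+r+ir$, and write $\zeta=\cosh(\tau+i\varphi)$ with $\tau>0$. For real $\vartheta$,
$$N\Big(x\frac{\cos\vartheta}{\cosh\tau}+y\frac{\sin\vartheta}{\sinh\tau}\Big)\le|\cos\varphi\cos\vartheta|+|\sin\varphi\sin\vartheta|\le1.$$
Applying (F1) at $\vartheta=i\tau$ gives $|Q(1,a)|\le e^{m\tau}$.

Now $\cosh\tau=(|\zeta-1|+|\zeta+1|)/2$. This is at most $1+r^2/\delta$ if $r\le\delta/2$, and at most $1+\sqrt2r\le1+3r^2/\delta$ otherwise. Hence $\tau\le3r/\sqrt\delta$. Cauchy's formula on the circles $|a_i|=\sqrt\delta/(3m)$ yields
$$|I_X(e_1,\dots,e_k)|=|\partial_{a_1}\cdots\partial_{a_k}Q(1,0)|\le(3em/\sqrt\delta)^k\le\Lambda^k.\qquad\square$$

From now on, $u$ is as in Proposition 1 and is extended periodically. We set $\Lambda=9m/\sqrt\delta$ and $\omega_0=100\Lambda$. Since $\delta\ge m^{-2}$, we have $\sqrt{\omega_0}\le30m$. The oscillation of $u$ is measured by
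$$\theta(\omega)^2=\sum_{|\nu|\ge\omega}|\hat u_\nu|^2,\qquad\kappa_*=\max_{0<\omega\le\omega_0}\omega\,\theta(\omega),\qquad\kappa_2^2=\sum_\nu\min(|\nu|,\omega_0)^2|\hat u_\nu|^2.$$
Splitting the integral $\kappa_2^2=\int_0^{\omega_0}2\omega\,\theta(\omega)^2d\omega$ at $\omega=m$, we obtain
$$\kappa_2^2\le m^2+2\kappa_*^2\log(\omega_0/m)\le C(m+\kappa_*)^2\log(e/\delta).\tag{4}$$

The *splitting of $u$ at $\omega$* is the decomposition $u=v+w$ with $\hat v_\nu=\chi(\nu/\omega)\hat u_\nu$. Here $\chi$ equals $1$ on $[-1/2,1/2]$, vanishes outside $[-1,1]$, and is affine in between. Since $\chi(x)=2(1-|x|)_+-(1-2|x|)_+$ and Fejér kernels are probability densities, $\|v\|_\infty\le3$ and $\|w\|_\infty\le4$. For $s\in[-1,1]$, Parseval's identity gives $\|u-s^2w\|_2^2\le\|u\|_2^2-s^2\theta(\omega)^2$. Therefore
$$\|u-s^2w\|_1\le1-\delta-s^2\theta(\omega)^2/2.\tag{5}$$

The next lemma removes the oscillating part $w$ by a change of variables, in the spirit of averaging for highly oscillatory equations [16].

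**Lemma 2.** *There is an absolute constant $C_1$ with the following property. Suppose that $\kappa_*\ge C_1m$, and let $\omega$ attain the maximum defining $\kappa_*$. Let $\theta=\theta(\omega)$, let $u=v+w$ be the splitting at $\omega$, and set $\Lambda'=9m/\sqrt{\delta+\theta^2/2}$. Then, for complex $|z|\le2$,*
$$|I_{v+zw}(A_1,\dots,A_k)|\le3^{k+1}e^{Cm^2/\omega}\prod_i\|A_i\|_{\Lambda'}.$$

*Proof.* In this proof, $\|\cdot\|$ denotes $\|\cdot\|_{\Lambda'}$ or the associated operator norm. We have $\Lambda'\theta\le13m$, so $\Lambda'/\omega\le13/C_1$. We take $C_1$ large enough for the geometric series below to have ratio at most $1/2$.

*Step 1: bounds on $v$ and $w$.* By maximality, $\theta(r)\le\omega\theta/r$ for $r\le\omega$. Hence $\|w\|_2\le\theta(\omega/2)\le2\theta$, and
$$\|\ddot v\|_2^2\le\int_0^\omega4r^3\theta(r)^2dr\le2\omega^4\theta^2.$$
Integration by parts gives $\int|\dot v|^4\le3\|v\|_\infty\int|\dot v|^2|\ddot v|$, so that $\||\dot v|^2\|_2\le9\|\ddot v\|_2$. Let $w_j$ be the $j$-fold mean-zero primitive of $w$. By (F2) and Parseval's identity,
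$$\|\dot v\|_\infty\le3\omega,\quad\big\||\ddot v|+|\dot v|^2\big\|_2\le C\omega^2\theta,\quad\|w_j\|_\infty\le4(\pi/\omega)^j,\quad\|w_j\|_2\le2\theta(2/\omega)^j.\tag{6}$$

*Step 2: an approximate solution of $\dot\eta+[v,\eta]=w$.* Let $D_t=[v_t,\cdot\,]$. Define operators $B_0=0$ and $B_{j+1}=DB_j+\frac d{dt}(D^j)$. Then $B_1=0$, and for $j\ge2$, $B_j$ is a sum of $j(j-1)/2$ products of one factor $\dot D$ and $j-2$ factors $D$. Consequently $\|D\|\le6\Lambda'$ and, for $j\ge2$,
$$\|B_j\|\le(C\Lambda')^{j-1}\omega,\qquad\|\dot B_j\|\le(C\Lambda')^{j-1}\big(|\ddot v|+|\dot v|^2\big).$$
Set $E_j=D^j+B_j$ and $\eta=\sum_{j\ge0}(-1)^jE_jw_{j+1}$. Since $\dot E_j+DE_j=E_{j+1}+\dot B_j$, the sum telescopes:
$$\dot\eta+D\eta-w=\sum_{j\ge2}(-1)^j\dot B_jw_{j+1}.$$
From (6) and the Cauchy–Schwarz inequality,
$$\sup_t\|\eta_t\|\le\frac{C\Lambda'}{\omega},\qquad\Big(\int_0^1\|\eta\|^2\Big)^{1/2}\le\frac{C\Lambda'\theta}{\omega},\qquad\int_0^1\|\dot\eta+D\eta-w\|\le\frac{C\Lambda'^2\theta^2}{\omega}.\tag{7}$$

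*Step 3: change of variables.* For $C_1$ large, $\|z\eta\|\le1/2$. Thus $\gamma=1+z\eta$ satisfies $\|\gamma\|\le3/2$ and $\|\gamma^{-1}\|\le2$. Let $S_{s,t}$ be the signature associated with the velocity $v+zw$. Then $\tilde S_{s,t}=\gamma_sS_{s,t}\gamma_t^{-1}$ solves $\partial_t\tilde S_{s,t}=\tilde S_{s,t}(v_t+\rho_t)$, where
$$\rho=\big(z(w-\dot\eta-D\eta)+z^2\eta w\big)\gamma^{-1}.$$
By (7), $\int_0^1\|\rho\|\le C\Lambda'^2\theta^2/\omega\le Cm^2/\omega$.

Substitute $S_{s,t}=\gamma_s^{-1}\tilde S_{s,t}\gamma_t$ in the insertion, and expand each $\tilde S$ in powers of $\rho$ by Duhamel's formula. Every term is an integral of insertions along $v$. The inserted elements are $\gamma_0^{-1}$, $\gamma_1$, the $k$ conjugates $\gamma_{t_i}A_i\gamma_{t_i}^{-1}$, and time-ordered values of $\rho$. By (5) with $s=1$, Lemma 1 applies to $v$ with the constant $\Lambda'$. The sum is therefore at most $3^{k+1}\exp\big(\int\|\rho\|\big)\prod_i\|A_i\|$. $\square$

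We now spend the length saved by smoothing on an inserted segment. A similar exchange is used to cut corners in sub-Riemannian geometry [9].

**Lemma 3.** *For $k\ge1$ and unit vectors $e_1,\dots,e_k$,*
$$|I_u(e_1,\dots,e_k)|\le\mu\,(3\Lambda)^{k-1},\qquad\text{where}\quad\mu=\frac{Cm\Lambda}{m+\kappa_*}.$$

*Proof.* If $\kappa_*<C_1m$, this follows from Lemma 1. Otherwise, with the notation of Lemma 2, let
$$F(s)=I_{u-s^2w}\big(\exp(s\theta\sqrt\delta\,e_1),e_2,\dots,e_k\big).$$
Then $F'(0)=\theta\sqrt\delta\,I_u(e_1,\dots,e_k)$.

For $s\in[-1,1]$, $F(s)$ is an insertion of $k-1$ unit vectors into a real path. By (5), the length of this path is at most
$$1-\delta-s^2\theta^2/2+|s|\theta\sqrt\delta\le1-\delta/2.$$
Lemma 1 gives $|F(s)|\le(3\Lambda)^{k-1}$.

For complex $|s|\le1$, apply Lemma 2 with $z=1-s^2$. Since $\Lambda'\le\Lambda$ and $\Lambda'\theta\le13m$,
$$|F(s)|\le9(3\Lambda)^{k-1}\exp\big(Cm^2/\omega+13m\sqrt\delta\big).$$
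Moreover, $1\le m\sqrt\delta\le900m^2/\omega$, because $\omega\le\omega_0$. So (F3) yields $|F'(0)|\le C(3\Lambda)^{k-1}m^2/\omega$. Dividing by $\theta\sqrt\delta$ and using $\omega\theta=\kappa_*$ proves the lemma. $\square$

We can now prove Proposition 1. Write $I^t(A)=\langle\beta,S_{0,t}AS_{t,1}\rangle$. For Lipschitz $t\mapsto A_t$, we have almost everywhere
$$\frac d{dt}I^t(A_t)=I^t\big(\dot A_t+[u_t,A_t]\big),\qquad\text{and in particular}\qquad\dot g_t\cdot e=I^t([u_t,e]).\tag{8}$$
Lemmas 1 and 3 give $\|g\|_\infty\le\min(\Lambda,\mu)$. If $\|u\|_2\le1/2$, then (8) and Lemma 1 give $|\dot g|\le Cm^2$, which suffices. Assume therefore that $\|u\|_2>1/2$. We shall prove that
$$\Big|\int_0^1\dot g\cdot h\Big|\le C(m\Lambda+\mu\kappa_2)\tag{9}$$
for every real trigonometric polynomial $h$ with $\|h\|_2\le1$. By (4), the right-hand side is at most $Cm\Lambda\sqrt{\log(e/\delta)}$, so the proposition follows by duality. It suffices to treat the low and high frequencies of $h$ separately.

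*Frequencies $|\nu|\le\omega_0$.* Let $u'$ be a unit vector of $L^2$ orthogonal to $u$. The velocity $u\cos\vartheta+u'\sin\vartheta$ has $L^2$ norm at most $1$, so its path lies in $\mathcal B_1$. By (F1) and (3), $|\int g\cdot u'|\le m$. Hence
$$g=au+g^\perp,\qquad\|g^\perp\|_2\le m,\qquad|a|\le\|g\|_2/\|u\|_2\le2\mu.$$
We also have $\|h\|_\infty\le C\sqrt{\omega_0}\le Cm$, $\|\dot h\|_2\le\omega_0$ and $|\int u\cdot\dot h|\le\kappa_2$. Integration by parts gives
$$\Big|\int\dot g\cdot h\Big|\le Cm\Lambda+m\omega_0+2\mu\kappa_2,$$
which is (9).

*Frequencies $|\nu|>\omega_0$.* Let $u=v+w$ now be the splitting at $\omega_0$, and let $D=[v,\cdot\,]$. Then $\|\dot v\|_2\le\kappa_2$ and $\|w\|_2\le2\kappa_2/\omega_0$. The mean-zero primitives of $h$ satisfy $\|h_j\|_2\le\omega_0^{-j}$ and $\|h_j\|_\infty\le C\omega_0^{1/2-j}$ for $j\ge1$. Set
$$A=\sum_{j\ge1}(-1)^{j-1}D^jh_j,\qquad R=\sum_{j\ge1}(-1)^{j-1}\Big(\frac d{dt}D^j\Big)h_j.$$
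Telescoping gives $\dot A+DA=Dh+R$. Equivalently,
$$[u,h]=\big(\dot A+[u,A]\big)+[w,h-A]-R.$$
We apply $I^t$ and integrate, recalling that $|v|\le3$ and $\omega_0=100\Lambda$. By (8) and Lemma 1, the first term contributes at most
$$|I^1(A_1)|+|I^0(A_0)|\le C\sum_{j\ge1}6^j\Lambda^{j+1}\omega_0^{1/2-j}\le Cm\Lambda.$$
By Lemma 3 and the Cauchy–Schwarz inequality, the other two contribute at most
$$\sum_{j\ge0}2\cdot6^j\mu(3\Lambda)^{j+1}\|w\|_2\,\omega_0^{-j}+\sum_{j\ge1}j\,6^j\mu(3\Lambda)^j\|\dot v\|_2\,\omega_0^{-j}\le C\mu\kappa_2.$$
This proves (9). $\square$

### Proof of Theorem 1

*Upper bound.* The set $\mathcal B_{1-\delta}$ is convex. By (3), it suffices to bound the sum of $|g_1|$ and the total variation of $g$, at each $X\in\mathcal B_{1-\delta}$. This sum is invariant under reparametrization. We may thus give $X$ constant speed and apply Proposition 1.

*Lower bound.* For real $\lambda>0$, the function $e^{\lambda(x-1)}$ can be approximated on $[-1,1]$ by polynomials of degree of order $\sqrt\lambda$ (see [18]). We show that the same economy is possible for the development of Example 1, although its generators do not commute. The polynomial is chosen as in the tau method of Lanczos [14].

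**Lemma 4.** *Let $a=\operatorname{Re}\lambda>0$, let $W$ be a unitary $2\times2$ matrix, and let $G_X(\zeta)=\frac12\operatorname{tr}(U_\zeta(X)W)$. There is a complex linear form $f$ on $S^m$ such that*
$$|f(X)-e^{-\lambda}G_X(\lambda)|\le\frac{2|\lambda|}{m\sqrt a},\qquad X\in\mathcal B_1.$$

*Proof.* Consider the entire function
$$H(\zeta)=\frac{G_X(\zeta)-G_X(\lambda)e^{\zeta-\lambda}}{\zeta-\lambda}.$$
By (1), it has exponential type at most $1$, and $|H(it)|\le2/|it-\lambda|$ for real $t$. The Paley–Wiener theorem gives $H(\zeta)=\int_{-1}^1e^{\zeta x}\phi(x)\,dx$, with $\int|\phi|^2\le2/a$ by Plancherel's identity. Thus
$$G_X(\zeta)=e^{-\lambda}G_X(\lambda)e^\zeta+\int_{-1}^1\big((\partial_x-\lambda)e^{\zeta x}\big)\phi(x)\,dx.$$
For a polynomial $P$ of degree at most $m$, the quantity $f(X)=P(\partial_\zeta)G_X(0)$ is linear in $S^m(X)$, and
$$f(X)=e^{-\lambda}G_X(\lambda)P(1)+\int_{-1}^1(P'-\lambda P)\,\phi.$$
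It remains to find $P$ with $P(1)=1$ and $\|P'-\lambda P\|_{L^2[-1,1]}\le\sqrt2|\lambda|/m$.

Given a polynomial $Q$, the equation $P'-\lambda P=Q$ is solved by $P=-\sum_j\lambda^{-j-1}Q^{(j)}$. Let $L_k$ be the Legendre polynomials and $r_k=\sum_j\lambda^{-j}L_k^{(j)}(1)$. On polynomials of degree at most $m$ in $L^2[-1,1]$, the linear form $Q\mapsto P(1)$ has squared norm
$$|\lambda|^{-2}\sum_{k=0}^m(k+\tfrac12)|r_k|^2.$$
We have $r_0=1$ and $r_1=1+1/\lambda$. The identities $L_k(1)=1$ and $L_{k+1}'-L_{k-1}'=(2k+1)L_k$ give $r_{k+1}=r_{k-1}+(2k+1)r_k/\lambda$. Since $\operatorname{Re}(1/\lambda)>0$, induction shows that $\operatorname{Re}(r_k\bar r_{k-1})\ge1$ for all $k\ge1$. Therefore
$$\sum_{k=0}^m(k+\tfrac12)|r_k|^2\ge\sum_{k=1}^m\frac k2\big(|r_k|^2+|r_{k-1}|^2\big)\ge\frac{m^2}2,$$
and the required $P$ exists. $\square$

We may assume that $m$ exceeds an absolute constant, since $f(X)=X_1^1$ covers the remaining values. Set
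$$\kappa=e^{-50}m/16,\qquad a=\min(12/\delta,\ \kappa^2/40),\qquad\xi=\kappa\sqrt a,\qquad\lambda=a+i\xi.$$
Then $a\ge24$, $\xi\ge2\pi a$ and $\xi\ge4\kappa$. Fix $b\in[0,1/8]$, with $b=0$ if $d=2$. For $L$ in the interval $J=[1-\delta-6/a,\ 1-\delta]\subset[1/4,1]$, let $X^L$ be the helix of Example 1 with $z=\sqrt{L^2-b^2}$. Its length is $L$, and
$$\|X^L-X^{L'}\|_\infty\le2|L-L'|/\kappa.\tag{10}$$

Take $W=e^{-i\kappa\sigma_3}$. By (2), $G_{X^L}(\lambda)=\cosh\psi$, where
$$\psi^2=(x+iy)^2-\kappa^2z^2/L^2,\qquad x=aL,\qquad y=\xi L-\kappa b/L\ge\xi/8.$$
Choose the root $\psi$ in the first quadrant. From $2(\operatorname{Im}\psi)^2=|\psi^2|-\operatorname{Re}\psi^2$, we get $y^2\le(\operatorname{Im}\psi)^2\le y^2+\kappa^2$. Also, $\operatorname{Re}\psi\,\operatorname{Im}\psi=xy$. It follows that
$$0\le\operatorname{Im}\psi-y\le\frac{\kappa^2}{2y}\le\frac{4\xi}a,\qquad\operatorname{Re}\psi\ge x\Big(1-\frac{\kappa^2}{2y^2}\Big)\ge aL-32\ge a-50.$$

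As $L$ crosses $J$, $y$ increases by at least $6\xi/a$. So $\operatorname{Im}\psi$ increases by at least $2\xi/a$, and passes through at least $1+\xi/(\pi a)$ multiples of $\pi$. Two consecutive multiples are therefore reached at points $L,L'$ with $|L-L'|\le6\pi/\xi$. At these points, $\cosh\psi=\pm\cosh\operatorname{Re}\psi$ with opposite signs. Hence the two values of $e^{-\lambda}G_X(\lambda)$ differ by at least $e^{-50}$.

The error in Lemma 4 is at most $4\kappa/m=e^{-50}/4$. Together with (1), this gives $|f|\le2$ on $\mathcal B_1$ and $|f(X^L)-f(X^{L'})|\ge e^{-50}/2$. Taking the real or imaginary part of $f/2$ and using (10), we conclude that
$$M_d(m,\delta)\ge c\kappa\xi=c\kappa^2\sqrt a\ge c\,m^2/\sqrt{\bar\delta}.$$
If $d\ge3$ and the original bound satisfies $K_X\ge8$, choose $b=1/K_X$. After undoing the scaling, the third coordinate of both paths is $t$. $\square$

### Proof of Proposition 2

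The upper bound follows from (3), (8) and Lemma 1, which give $|g|\le\Lambda$ and $|\dot g|\le2\Lambda^2$ in the dual norm along a path of constant speed.

For the lower bound, we may again take $m$ large. Let $P$ be the increasing polynomial with $P(-1)=0$, $P(1)=1$, and $P'(\cos\vartheta)$ proportional to
$$\big(\sin(\lfloor m/3\rfloor\vartheta/2)/\sin(\vartheta/2)\big)^6.$$
Its degree is less than $m$. For $0\le s\le2$,
$$P'(1-s)\le Cm^2(1+m^2s)^{-3},\qquad P(1-s)\le C(1+m^2s)^{-2}.$$
Choose $N=\lfloor cm^2\rfloor<d$, with $c$ small enough that $P(1-1/N)\le1/4$.

For $x,y\in\mathbb R^N$, let $\phi(j)=\sum_{i\le j}x^i+\sum_{i>j}y^i$ for $j=0,\dots,N$, and interpolate $\phi$ linearly on $[0,N]$. Define the polynomial
$$q(x,y)=\sum_{j=1}^N(-1)^j\big(P(\phi(j))-P(\phi(j-1))\big).$$
Suppose that $\sigma=1-|x|_1-|y|_1\ge0$. For $r\le r'$, the triangle inequality gives
$$\phi(r)+\phi(r')+\int_r^{r'}|\phi'|\le2(1-\sigma).$$
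So the integral of $|\phi'|$ over $\{\phi\ge1-s\}$ is at most $2s$, and this set is empty when $s<\sigma$. By Fubini's theorem,
$$|q(x,y)|\le\int_0^NP'(\phi)|\phi'|\le C\int_\sigma^\infty\frac{m^4s}{(1+m^2s)^4}\,ds\le\frac C{(1+m^2\sigma)^2}.$$

Write the first $N+1$ coordinates of a path as $(X^0,Z)$, and set
$$f(X)=m^2\int_0^1q(Z_t,Z_1-Z_t)\,dX_t^0.$$
This is a linear form on $S^m$. If $X$ has $\ell^1$ length at most $1$, then at every time $\sigma$ is at least the length $\ell$ of $X^0$. Thus $|f(X)|\le Cm^2\ell(1+m^2\ell)^{-2}\le C$.

Let $Z$ move by $1/N$ in each coordinate direction in turn. At its $k$th corner, where $1\le k<N$, we have $\phi(j)=1-|j-k|/N$. Hence
$$(-1)^kq\ge2-4P(1-1/N)\ge1.$$
Shrink $Z$ slightly, so that its length is below $1$ and $(-1)^kq\ge1/2$ at the corners. The total variation of $t\mapsto q(Z_t,Z_1-Z_t)$ is then at least $N-2$. There is therefore a Lipschitz function $h$, vanishing at $0$ and $1$, with $|h|\le1$ and $\int q\,dh\ge N/2$. For small $\varepsilon>0$, the path $(\varepsilon h,Z)$ has length at most $1$, and
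$$f(\varepsilon h,Z)-f(0,Z)\ge\varepsilon m^2N/2\ge c\varepsilon m^4.\qquad\square$$

### Proof of Theorem 2

*Upper bound.* We have $\|X-X^\pi\|_\infty\le1/p$. If $X$ has length at most $1/2$, the result follows from Theorem 1 with $\delta=1/2$.

Otherwise, give $X$ constant speed, so that the intervals of $\pi$ have duration at most $2/p$. Let $u$ and $\bar u$ be the velocities of $X$ and $X^\pi$, and put $\theta=\|u-\bar u\|_2$, which we may assume positive. The function $\bar u$ is obtained by averaging $u$ on each interval, so it is orthogonal to $u-\bar u$. For $0\le s\le1$, the velocity $u_s=\bar u+s(u-\bar u)$ thus satisfies
$$\|u_s\|_\infty\le1,\qquad\|u_s\|_2\le1-\delta-(1-s)\theta^2/2.$$
The path $h=X-X^\pi$ vanishes on $\pi$, so Wirtinger's inequality gives $\|h\|_2\le\theta/p$. By (3) and Proposition 1,
$$|f(X)-f(X^\pi)|\le\frac\theta p\int_0^1\frac{Cm^2\sqrt{\log(e/\bar\delta)}}{\theta\sqrt{1-s}}\,ds\le C\frac{m^2}p\sqrt{\log(e/\bar\delta)}.$$

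*Lower bound.* In Example 1, take $z=1/2$, $b=0$ and $\kappa=\pi p$. The path $X$ goes $p$ times around a circle, and its interpolation on the grid of step $1/p$ is the zero path. For bounded $m$, its signed area, which is of order $1/p$, proves the claim.

For large $m$, let $\xi=\min(m/6,\sqrt p)\ge1$, and let $F$ be the imaginary part of the upper left entry of $U_{i\xi}$. Then $|F|\le1$ and $F(0)=0$. With $\psi=\sqrt{\kappa^2+\xi^2/4}$, formula (2) gives
$$|F(X)|=(\kappa/\psi)\sin(\psi-\kappa)\ge c\,\xi^2/p.$$
For $k>m$, the order-$k$ term of $F$ is bounded on $\mathcal B_1$ by $\xi^k/k!\le2^{-k}$. By the upper bound just proved, with $\delta=1/2$, its value at $X$ is at most $Ck^22^{-k}/p$ in absolute value. For $m$ large, the truncation $F_m$ of $F$ at order $m$ therefore satisfies $F_m/2\in\mathcal F_m$ and $|F_m(X)-F_m(0)|\ge c\,\xi^2/p$. $\square$

### Proof of Corollary 1

We use the following consequence of [8, Theorems 9.5 and 11.5]. Suppose that the responses and a class of functions are bounded by $1$, and that the class lies in a vector space of dimension $s$. If $r$ is the regression function, the least squares estimator over the class satisfies, for $n\ge2$,
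$$\mathbb E\|\hat f-r\|^2\le C\,\frac{s\log n}n+2\inf_f\|f-r\|^2,$$
where the norm is that of $L^2$ for the law of the covariate.

Apply this with the covariate $X^\pi$. By Theorem 2, every $f\in\mathcal F_m$ satisfies $|f(X)-f(X^\pi)|\le\varepsilon$, where $\varepsilon=Cm^2\sqrt{\log m}/p$. Since $r(X^\pi)=\mathbb E[f^*(X)|X^\pi]$, we get $|r(X^\pi)-f^*(X^\pi)|\le\varepsilon$. The infimum above is thus at most $\varepsilon^2$. Finally,
$$|\hat f(X)-f^*(X)|\le|\hat f(X^\pi)-r(X^\pi)|+3\varepsilon,$$
which gives the result. $\square$
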